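\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\semijoin}{\ltimes}
\newcommand{\TRI}{\mathrm{TRI}}
\newcommand{\List}{\mathrm{List}}
\newcommand{\Hit}{\mathrm{Hit}}
\newcommand{\Gap}{\mathrm{Gap}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{The semijoin algebra and built-in predicates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the semijoin algebra on a universe of $n$ values, with arbitrary
predicates allowed in selections and semijoins. At every fixed nesting
depth $d$, testing transitivity needs $n^{\Omega(1/d^2)}$ operations.
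Testing whether a binary relation is a cartesian product needs
$\Omega((\log n)^{1/4})$ operations, and $O(\log n)$ suffice at constant
depth. We extend these bounds to a trichotomy for safe, self-join-free
Boolean conjunctive queries with negation. The main step is a
superquadratic circuit lower bound: an AND/OR/NOT circuit of depth $d$
that detects triangles in $m$-vertex graphs has at least
$m^{2+1/(2d+2)}/(\log m)^{O(d)}$ gates.
\end{abstract}

\section{Introduction}

A semijoin filters one relation by another, so a query plan made of
semijoins never builds a large intermediate result. Acyclic Boolean
queries have such plans, with equalities as their only
conditions~\cite{Yan81,BFMY83}. A query processor can use other conditions
as well. It can compare hash values, inspect individual bits, or consult
tables prepared in advance. It is natural to ask how much these add.

Leinders, Tyszkiewicz and Van den Bussche~\cite{LTVa} defined the semijoin
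algebra (SA) over any vocabulary of built-in predicates, and showed that
its equality version SA$^=$ corresponds to the guarded fragment. With a
game they proved two queries inexpressible when the only predicate is
equality: transitivity, and the \emph{product query}
$R=\pi_1(R)\times\pi_2(R)$. For transitivity they also allowed a linear
order (see also~\cite{LTVb}). On an infinite universe, Ramsey arguments
reduce further predicates to order~\cite{BL00}. These arguments do not
apply to a database that occupies all of a finite universe, and they
give no useful bound on an expression that may grow with the universe.

We take the universe $\{0,\ldots,n-1\}$, allow all predicates, and let the
expression depend on $n$. Both queries remain inexpressible, but they
turn out to be far apart. At each fixed depth $d$, transitivity needs
$n^{\Omega(1/d^2)}$ operations, even on databases that use every value.
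The product query needs $\Omega((\log n)^{1/4})$ operations at any depth,
and comparing bits solves it with $O(\log n)$ operations at constant
depth.

The bound for transitivity comes from circuit complexity. A short
semijoin expression gives a circuit with few gates per tuple, so we have
to show that triangle detection needs many more gates than it has inputs.
Rossman's $\omega(m^{k/4})$ bound for $k$-cliques in constant
depth~\cite{Ros08}, and its extension to other subgraphs~\cite{LRR17},
give nothing beyond the number of inputs for triangles. Chaudhuri and
Radhakrishnan~\cite{CR96} prove superlinear bounds for functions that
stay nonconstant when few inputs are fixed, whereas three edges force a
triangle. A preprint of He~\cite{He15} treats cliques in first-order logic
with the BIT predicate, which is a uniform setting. We prove that
nonuniform circuits of depth $d$ need $m^{2+1/(2d+2)}/(\log m)^{O(d)}$
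gates, however many wires they use. We know of no earlier superquadratic
bound for triangle detection by nonmonotone circuits of arbitrary
constant depth.

Finally, we classify the safe, self-join-free Boolean conjunctive queries
with negation. Each of them is either in SA$^=$, or obeys the bounds for
the product query, or obeys the lower bound for transitivity. The last
boundary is Brault-Baron's signed acyclicity, which is known to
characterize (quasi-)linear time under complexity
hypotheses~\cite{BB13,ZFOK}. Our lower bounds need no hypothesis. The
polynomial ones do need bounded depth, and we do not determine the exact
exponents.

\section{Preliminaries}

In this section, we define programs, queries and circuits. Throughout,
$n=2^w$, $[n]=\{0,\ldots,n-1\}$, and logarithms are binary.

\begin{definition}[Semijoin program]
A \emph{program} over $[n]$ is a sequence of \emph{lines}. Each line is a
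relation name, or is obtained from earlier lines by a union, a difference,
a projection, a selection $\sigma_\theta$, or a semijoin
\[
E_1\semijoin_\theta E_2=\{\bar a\in E_1\mid
\theta(\bar a,\bar b)\text{ for some }\bar b\in E_2\}.
\]
The conditions $\theta$ are arbitrary predicates on $[n]$. The
\emph{length} is the number of lines. The \emph{depth} is the largest
number of nested semijoins and projections. The last line has arity $0$.
The program \emph{decides} a Boolean query if, on the databases with
values in $[n]$, the last line is nonempty exactly when the query holds,
or exactly when it fails.
\end{definition}

This is the depth measured by the game of~\cite{LTVa}: unions, differences
and selections do not count. A fixed SA expression, over any vocabulary,
gives programs of constant length and depth. In SA$^=$, selections use
only equality and semijoin conditions are conjunctions of equalities. The
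\emph{tuple space} of a database consists of its tuples and all their
projections. By induction, every line evaluates to a subset of it.

A hypergraph is \emph{acyclic} if it has a join tree. Call two vertices
adjacent if they lie in a common edge. A hypergraph is acyclic if and only
if every clique of this graph lies in an edge and there is no chordless
cycle of length at least four~\cite{BFMY83}. We identify an atom with its
set of variables.

\begin{definition}[Signed query]
A \emph{signed query} is an existentially closed conjunction of positive
and negated atoms, each with a nonempty list of distinct variables. No
relation name occurs twice (the query is \emph{self-join-free}), and every
variable occurs in a positive atom (it is \emph{safe}). The query is
\emph{guarded} if every negated atom is contained in a positive one. It is
\emph{signed-acyclic} if the positive atoms, together with any subset of
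the negated atoms, form an acyclic hypergraph.
\end{definition}

\begin{definition}[$q$-circuit]
Let $q\geq1$. A \emph{$q$-circuit} has three kinds of gates:
\begin{enumerate}
\item inputs;
\item OR gates of unbounded fan-in, reading gates or negated gates;
\item \emph{small} gates, computing any function of at most $q$ gates.
\end{enumerate}
The output is a gate or its negation. Inputs have \emph{level} $0$, and
every other gate has the least positive level above those of the gates it
reads. The \emph{depth} is the largest level. The \emph{size} is the
number of gates, inputs included.
\end{definition}

By De Morgan's laws, an AND/OR/NOT circuit is a $1$-circuit of the same
depth, where negations do not count towards depth.

The input of the function $\TRI(M,m)$ consists of $M$ disjoint tripartite
graphs, each with three parts of $m$ vertices. It is given by $3Mm^2$ edge
bits. The value is $1$ if one of the graphs contains a triangle.

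\section{Semijoin programs versus circuits}

In this section, we turn programs into circuits. An \emph{encoding} of
$\TRI(M,m)$ in a query $Q$ maps each input to a database over $[n]$, with
two requirements. First, the presence of each tuple in each relation is a
constant, an edge bit or a negated edge bit. Second, the truth value of
$Q$ is $\TRI(M,m)$ on all inputs, or its negation on all inputs. The
\emph{support} of the encoding is the union of the tuple spaces of these
databases.

\begin{proposition}\label{prop:circuit}
Suppose that $\TRI(M,m)$ has an encoding in $Q$ with support
$\mathcal T$, and that a program of length $s$ and depth $d$ decides $Q$
on the encoding databases. Then $\TRI(M,m)$ has an $s$-circuit of depth at
most $2d+1$ and size at most $2s|\mathcal T|+3Mm^2$.
\end{proposition}

\begin{proof}
For each line $E$ and each $\bar a\in\mathcal T$ of the same arity, we
introduce a small gate for the statement $\bar a\in E$. If $E$ is
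$E_1\semijoin_\theta E_2$, we also introduce an OR of the gates
``$\bar b\in E_2$'' with $\theta(\bar a,\bar b)$. If $E$ is a projection
of $E_2$, we introduce an OR of the gates ``$\bar b\in E_2$'' with
$\bar b$ projecting to $\bar a$.

Unfold the statement $\bar a\in E$ through unions, differences, selections
and left operands of semijoins. It becomes a Boolean function of edge bits
and OR gates for the same tuple $\bar a$, with at most one argument per
line. The small gate computes this function. By induction, for a line of
depth $j$, the OR gates have level at most $2j$ and the small gates have
level at most $2j+1$.
\end{proof}

\section{A lower bound for triangle detection}\label{sec:triangle}

In this section, we prove the following theorem. All implicit constants
in this section are absolute.

\begin{theorem}\label{thm:triangle}
There is a constant $\alpha$ such that every $q$-circuit of depth
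$d\geq1$ and size $S$ for $\TRI(M,m)$ satisfies
\[
S\,(q+\log S)^{\alpha d}\;\geq\;M\,m^{2+1/(2d+2)}.
\]
\end{theorem}

As in Rossman's method~\cite{Ros08}, we plant a triangle $abc$ in a random
graph and look at the first gate that combines its edges. Counting the
paths of length two that a gate can notice is not enough here, because
the paths $a$--$c$--$b$ are no more numerous than the inputs. Instead, we
attach to each gate a list of vertices $c$ for which it can notice such a
path. The lists have length about $\sqrt m$ at the bottom and grow by a
controlled factor per level. A gate that also notices the edge $ab$ serves
few triangles for each vertex on its list. So either the lists grow
quickly or some triangles are missed.

Fix the circuit, and note that $S\geq3Mm^2$. By setting inputs to $0$ and
enlarging $\alpha$, we may assume that $m=\Delta^2$, where $\Delta\geq8$ is
a power of two. The letters $a$, $b$, $c$ denote vertices in the first,
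second and third part of one of the $M$ graphs. A \emph{position} is such
a triple $\pi=(a,b,c)$, and $c$ is its \emph{apex}. There are $Mm^3$
positions.

Let $\omega$ be a random assignment to independent Boolean variables
$x_{ab}$, $y_{bc}$, $z_{ac}$. Each $x_{ab}$ is $1$ with probability $1/2$,
and each of the others with probability $1/\Delta$. The input $G(\omega)$
has the edge $bc$ if $y_{bc}=1$, and the edge $ac$ if $z_{ac}=1$. It has
the edge $ab$ if $x_{ab}=1$ and no $c$ satisfies $y_{bc}=z_{ac}=1$. Thus
$G(\omega)$ is always triangle-free. For a gate $g$, let $\hat g(\omega)$
be its value on $G(\omega)$. We write $x_\pi,y_\pi,z_\pi$ for the three
variables of a position. The assignment $\omega+v$ sets the variable $v$
to $1$, and $\omega\oplus v$ flips it.

\begin{definition}[Instance]
An \emph{instance} is a pair $(\omega,\pi)$, with $\pi=(a,b,c)$, such that
$y_\pi=z_\pi=0$ and $a,b$ have no common neighbour in $G(\omega)$. Its
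\emph{twin} is the instance $(\omega\oplus x_\pi,\pi)$.

Its \emph{cube} consists of eight inputs $G_{\xi\eta\zeta}$. Each is
obtained by setting $(x_\pi,y_\pi,z_\pi)$ to $(\xi,\eta,\zeta)$ and
applying $G$, except that in $G_{111}$ the edge $ab$ is put back. Its
\emph{face} consists of the four of these inputs in which $\xi$ is the
value of $x_\pi$ in $\omega$.

A gate \emph{reacts} if it is not constant on the face. It is \emph{mixed}
if, on the cube, it depends on $\xi$ and also on $\eta$ or $\zeta$.
\end{definition}

Twins have the same cube. The output is mixed, since only $G_{111}$ has a
triangle. On the other hand, every input gate depends on at most one of
$\xi,\eta,\zeta$. Indeed, the edge $ab$ equals $\xi$, the other edges at
$b$ can depend only on $\eta$, the other edges at $a$ can depend only on
$\zeta$, and the remaining edges are constant.

For each OR gate $g$ and position $\pi$, we define a Boolean function
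$\varphi_{g,\pi}$. It is $1$ at $\omega$ if $(\omega,\pi)$ is an instance,
no gate read by $g$ is mixed, and $g$ is $0$ somewhere on the face.

Let $f$ be a function of $\omega$. A variable $v$ is \emph{sensitive} for
$f$ at $\omega$ if $f(\omega\oplus v)\neq f(\omega)$. A $y$- or
$z$-variable is \emph{absent} if it is $0$. A pair $\{u,v\}$ of absent
variables is \emph{critical} if
\[
f(\omega)=f(\omega+u)=f(\omega+v)\neq f(\omega+u+v).
\]
We call $\omega$ \emph{$\lambda$-regular} if each of the functions
$\hat g$ and $\varphi_{g,\pi}$ has, at $\omega$, at most $\lambda$
sensitive $x$-variables, at most $\lambda\Delta$ sensitive absent
variables, and at most $\lambda m$ critical pairs.

We first bound these quantities. The passage from random restrictions to
tail bounds on sensitivity is a known one; see~\cite{GSTW16}.

\begin{lemma}\label{lem:regular}
Either $(q+\log S)^{O(d)}\geq m$, or there is a number
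$1\leq\lambda\leq(q+\log S)^{O(d)}$ such that $\omega$ is
$\lambda$-regular with probability at least $31/32$.
\end{lemma}

\begin{proof}
Generate each $y$- and $z$-variable as the AND of $\log\Delta$ uniform
bits, and each $x$-variable as one uniform bit. There are at most $S^3$
functions $\hat g$ and $\varphi_{g,\pi}$. In terms of the uniform bits,
each has an AND/OR/NOT circuit of depth $e=O(d)$ and size $2^qS^{O(1)}$.
To see this, write small gates in disjunctive normal form, and for
$\varphi_{g,\pi}$ use one copy of the circuit for each point of the cube.
Choose an integer $\sigma=O(q+\log S)$ such that all these sizes are at
most $2^\sigma$ and $2^\sigma\geq64S^5$. Put $\rho=(20\sigma)^{-e}$. If
$\rho<1/m$, the first alternative holds. So assume $\rho\geq1/m$, and fix
one of the functions, $f$.

H\aa stad's switching lemma~\cite{Has86,OD14} states the following. Leave
each variable of a DNF or CNF of width $k$ unfixed independently with
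probability $p$, and fix the others uniformly. Then the result has
decision tree depth at least $t$ with probability at most $(5pk)^t$. Apply
this at each of the $e$ levels, with $k=t=2\sigma$ and $p=1/(20\sigma)$,
and take a union bound over the gates. We get the following. Let $J$
contain each uniform bit independently with probability $\rho$, and fix
the bits outside $J$ to their sampled values. Then, except with
probability $2^{-\sigma}$, the restriction of $f$ has a decision tree of
depth at most $2\sigma$.

By Markov's inequality, outside a set of assignments $\omega$ of
probability $2^{1-\sigma}m/\rho^2$, the failure probability conditional on
$\omega$ is at most $\rho^2/(2m)$. Fix such an $\omega$. Call an
$x$-variable \emph{free} if its bit is in $J$. Call an absent variable
\emph{free} if its first bit is in $J$ and its other bits are $1$. Given
$\omega$, these events are independent, with probabilities $\rho$ and
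$\rho/(\Delta-1)$ respectively.

Suppose that the decision tree exists. Every free sensitive variable has
its bit queried on the path of the sampled input, so there are at most
$2\sigma$ of them. In a free critical pair, one bit is queried on that
path, and the other on the path obtained by flipping the first. So there
are at most $4\sigma^2$ free critical pairs. If $X$ is the number of all
critical pairs, taking expectations gives
\[
X\rho^2/m\;\leq\;4\sigma^2+X\rho^2/(2m).
\]
Hence $X\leq\lambda m$, where $\lambda=8\sigma^2/\rho^2$. The same
calculation bounds the number of sensitive $x$-variables by
$4\sigma/\rho\leq\lambda$, and the number of sensitive absent variables by
$4\sigma\Delta/\rho\leq\lambda\Delta$. Summed over all $f$, the exceptional
probability is at most $S^3\,2^{1-\sigma}m^3\leq1/32$.
\end{proof}

The first alternative implies Theorem~\ref{thm:triangle}, because
$S\geq Mm^2$. So we fix $\lambda$ as in the second, and write
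\emph{regular} for $\lambda$-regular.

Let $F(g,\omega,c)$ be the set of all positions $\pi$ with apex $c$ such
that $\hat g$ is not constant on
\[
\omega,\quad\omega+y_\pi,\quad\omega+z_\pi,\quad\omega+y_\pi+z_\pi.
\]
A gate and its negation have the same set $F$. In an instance, $G$ maps
these four assignments to $G_{\xi00}$, $G_{\xi10}$, $G_{\xi01}$ and
$G_{011}$, where $\xi$ is the value of $x_\pi$. A gate that reacts and is
not mixed does not depend on $\xi$. Therefore,
\begin{equation}\label{eq:react}
\text{if $g$ reacts in $(\omega,\pi)$ and is not mixed, then }
\pi\in F(g,\omega,c).
\end{equation}

\begin{lemma}\label{lem:heavy}
If $\omega$ is regular and $0<L\leq\Delta$, then for each gate $g$ at most
$2\lambda m/L$ vertices $c$ satisfy $|F(g,\omega,c)|\geq L$.
\end{lemma}

\begin{proof}
At most $\lambda\Delta\leq\lambda m/L$ vertices $c$ occur in an absent
variable that is sensitive for $\hat g$. For every other $c$, each
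$\pi\in F(g,\omega,c)$ gives a critical pair $\{y_\pi,z_\pi\}$. Different
positions give different pairs, and there are at most $\lambda m$ pairs.
\end{proof}

Now put
\[
K=\frac{128\,q\lambda^2S}{Mm^2},\qquad L_i=\Delta/K^i\quad(0\leq i\leq d).
\]
If $K^{d+1}>\Delta$, then Theorem~\ref{thm:triangle} follows from the bound
on $\lambda$. We therefore assume $K^{d+1}\leq\Delta$ and derive a
contradiction.

Given $\omega$, we assign \emph{leaders} to every gate $g$ of level
$i\geq1$:
\begin{itemize}
\item if $g$ is small, its leaders are the gates it reads;
\item if $g$ is an OR with $\hat g(\omega)=1$, its leader is its first
argument that is true on $G(\omega)$;
\item if $g$ is an OR with $\hat g(\omega)=0$, its leader is $g$ itself.
\end{itemize}
Let $\List(g,\omega)$ be the set of vertices $c$ such that
$|F(h,\omega,c)|\geq L_{i-1}$ for some leader $h$ of $g$. For regular
$\omega$, Lemma~\ref{lem:heavy} gives
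\begin{equation}\label{eq:list}
|\List(g,\omega)|\;\leq\;2q\lambda m/L_{i-1}\;\leq\;2q\lambda m/K^2.
\end{equation}

\begin{definition}[Good instance]
An instance $(\omega,\pi)$ with apex $c$ is \emph{clean} if $\omega$ is
regular and the following hold:
\begin{enumerate}
\item[(a)] for every gate $g$ of level $i\geq1$, if $c\in\List(g,\omega)$
and $\pi\in F(g,\omega,c)$, then $|F(g,\omega,c)|\geq L_i$;
\item[(b)] for every gate $h$, if $x_\pi$ is sensitive for $\hat h$ at
$\omega$, then $|F(h,\omega,c)|<K$.
\end{enumerate}
The instance is \emph{good} if both it and its twin are clean.
\end{definition}

The \emph{weight} of a set of instances is the expected number of
positions $\pi$ for which $(\omega,\pi)$ belongs to the set. Passing to
twins preserves weight.

\begin{lemma}\label{lem:many}
The good instances have weight more than $Mm^3/8$.
\end{lemma}

\begin{proof}
A given position forms an instance with probability
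\[
(1-1/\Delta)^2(1-1/m)^{m-1}>1/4.
\]
The instances with irregular $\omega$ have weight at most $Mm^3/32$. Let
$\omega$ be regular. By~\eqref{eq:list}, each gate of level $i$
violates~(a) for at most $(2q\lambda m/L_{i-1})L_i=2q\lambda m/K$
positions. A position is determined by $x_\pi$ and its apex. So, by
Lemma~\ref{lem:heavy}, each gate violates~(b) for at most
$\lambda\cdot2\lambda m/K$ positions. Summed over the gates, each of the
two conditions excludes weight at most $Mm^3/64$. The unclean instances
thus have weight at most $Mm^3/16$, and so do their twins.
\end{proof}

\begin{lemma}\label{lem:list}
Let $(\omega,\pi)$ be a clean instance with apex $c$. If a gate $g$ of
level $i\geq1$ reacts, and no gate of lower level is mixed, then
$c\in\List(g,\omega)$.
\end{lemma}

\begin{proof}
We use induction on $i$. First we show that every reacting gate $h$ of
level $j<i$ satisfies $|F(h,\omega,c)|\geq L_j$. If $j=0$, then $h$ depends
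on just one of $\eta,\zeta$. So $y_\pi$ or $z_\pi$ is sensitive for
$\hat h$, and $F(h,\omega,c)$ contains all $m\geq L_0$ positions that use
this variable. If $j\geq1$, the claim follows from the induction
hypothesis, \eqref{eq:react} and~(a).

Consequently, $|F(h,\omega,c)|\geq L_{i-1}$ for every reacting argument $h$
of $g$, and at least one argument reacts. If $g$ is small, that argument is
a leader. If $g$ is an OR with $\hat g(\omega)=1$, then its leader is true
on $G(\omega)$ and false at a point of the face where $g$ is $0$. So the
leader reacts. Finally, if $g$ is an OR with $\hat g(\omega)=0$, then
$F(h,\omega,c)\subseteq F(g,\omega,c)$ for all its arguments $h$, and $g$
is its own leader.
\end{proof}

Let $H(g,\omega,c)$ be the set of positions $\pi$ with apex $c$ such that
$(\omega,\pi)$ is a good instance in which $g$ reacts and is a mixed gate
of least level.

\begin{lemma}\label{lem:few}
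$|H(g,\omega,c)|\leq2K$.
\end{lemma}

\begin{proof}
Write $H$ for this set. We may assume that it is nonempty, so $\omega$ is
regular. The variables $x_\pi$, for $\pi\in H$, are distinct. For each
$\pi\in H$, some argument $h_\pi$ of $g$ depends on $\xi$. It is not mixed,
so it depends on $\xi$ alone, and $x_\pi$ is sensitive for $\hat h_\pi$ at
$\omega$. If $g$ is small, this already gives $|H|\leq q\lambda\leq K$.

Let $g$ be an OR. For $\pi\in H$, the gate $g$ is $0$ somewhere on the
face. Hence
\[
\varphi_{g,\pi}(\omega)=1,\qquad\hat h_\pi(\omega)=0,\qquad
\hat h_\pi(\omega\oplus x_\pi)=1.
\]
Since the twin is clean, (b) gives $|F(h_\pi,\omega\oplus x_\pi,c)|<K$.

We count the pairs $(\pi,\pi')\in H^2$. For each $\pi'$, there are at most
$\lambda$ positions $\pi\in H$ such that $x_\pi$ is sensitive for
$\varphi_{g,\pi'}$ at $\omega$. For every other pair we have
$\varphi_{g,\pi'}(\omega\oplus x_\pi)=1$. Then, in the instance
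$(\omega\oplus x_\pi,\pi')$, the argument $h_\pi$ is not mixed and is $0$
somewhere on the face. It is $1$ at the point $G(\omega\oplus x_\pi)$ of
this face, so it reacts. By~\eqref{eq:react},
$\pi'\in F(h_\pi,\omega\oplus x_\pi,c)$, and for each $\pi$ there are fewer
than $K$ such $\pi'$. Altogether, $|H|^2\leq(\lambda+K)|H|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:triangle}]
Take a good instance with apex $c$. Its output is mixed and its inputs are
not, so it has a mixed gate $g$ of least level $i\geq1$. This gate reacts
in the instance or in its twin. Call the one in which it reacts
$(\omega,\pi)$. Then $\pi\in H(g,\omega,c)$, and $c\in\List(g,\omega)$ by
Lemma~\ref{lem:list}. By~\eqref{eq:list} and Lemma~\ref{lem:few}, the good
instances have weight at most
\[
2\cdot S\cdot\frac{2q\lambda m}{K^2}\cdot2K
=\frac{8Sq\lambda m}{K}\leq\frac{Mm^3}{16}.
\]
This contradicts Lemma~\ref{lem:many}.
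\end{proof}

The case $M=q=1$ gives the bound announced in the introduction.

\begin{corollary}
For large $m$, an AND/OR/NOT circuit of depth $d$ that detects triangles in
$m$-vertex graphs has at least $m^{2+1/(2d+2)}/(\log m)^{O(d)}$ gates.
\end{corollary}

\section{Queries inexpressible with built-in predicates}

In this section, we prove the lower bounds for programs. We begin with
the polynomial ones.

\begin{lemma}\label{lem:poly}
There is an absolute constant $\gamma>0$ with the following property.
Suppose that, for every large $n$, some $\TRI(M,m)$ with $n/4\leq m\leq n$
and $M\leq n^{O(1)}$ has an encoding in $Q$ with support of size
$O(Mm^2)$. Then, for each fixed $d\geq1$ and all large $n$, a program of
depth at most $d$ that decides $Q$ on the encoding databases has length at
least $n^{\gamma/d^2}$.
\end{lemma}

\begin{proof}
Let $s$ be the length. Proposition~\ref{prop:circuit} gives an $s$-circuit
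of depth at most $2d+1$ and size $S=O(sMm^2)$, so $\log S=O(s+\log n)$. By
Theorem~\ref{thm:triangle},
\[
\bigl(O(s+\log n)\bigr)^{\alpha(2d+1)+1}\geq n^{1/(4d+4)}.
\]
Taking $\alpha\geq1$, we obtain $s+\log n=\Omega(n^{1/(32\alpha d^2)})$.
\end{proof}

\begin{theorem}\label{thm:trans}
For each fixed $d\geq1$ and all large $n$, a program of depth at most $d$
that decides transitivity has length at least $n^{\gamma/d^2}$. This holds
even if it need only be correct on reflexive relations on $[n]$.
\end{theorem}

\begin{proof}
Place the three parts of a graph on disjoint subsets $A,B,C$ of $[n]$ of
size $n/4$. Let $R$ consist of all loops, the edges in $A\times B$, the
edges in $B\times C$, and the \emph{non}-edges in $A\times C$. Then $R$ is
transitive exactly when the graph has no triangle. The support has size
$O(n^2)$, so Lemma~\ref{lem:poly} applies.
\end{proof}

For comparison, length $O(n)$ and depth $2$ suffice. With
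$R_a=\sigma_{x_1=a}(R)$, the relation $R$ is transitive if and only if
\[
\bigcup_{a\in[n]}\bigl((R\semijoin_{x_1=y_2}R_a)-
(R\semijoin_{x_2=y_2}R_a)\bigr)=\emptyset.
\]

The next proof uses the two obstructions to acyclicity in the same way as
the known conditional lower bounds~\cite{BB13,Men25}.

\begin{theorem}\label{thm:cyclic}
Let $Q$ be a signed query that is not signed-acyclic. For each fixed
$d\geq1$ and all large $n$, a program of depth at most $d$ that decides $Q$
has length at least $n^{\gamma/d^2}$.
\end{theorem}

\begin{proof}
Let $\mathcal H$ be a cyclic hypergraph formed by the positive atoms and
some negated atoms. We choose a set $W$ of variables and some
\emph{coding} atoms of $\mathcal H$. All relations will contain only
\emph{normal} tuples, those with $0$ at every variable outside $W$. By
safety, these variables are $0$ in every satisfying assignment. A positive
noncoding atom gets all normal tuples, and a negated noncoding atom gets
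none. A coding atom can impose any constraint on its variables in $W$: we
store the allowed normal tuples if it is positive, and the forbidden ones
if it is negated.

Suppose first that some clique lies in no edge of $\mathcal H$. Let $W$ be
a minimal one, and let $k=|W|$. Then $k\geq3$. Choose distinct
$u_1,u_2,u_3\in W$. By minimality, for each $i$ some atom of $\mathcal H$
meets $W$ in exactly $W-\{u_i\}$. These are the three coding atoms. Let the
values of the other $k-3$ variables of $W$ select one of $M=n^{k-3}$
graphs. The three atoms require that $u_1,u_2,u_3$ form a triangle in that
graph. This encodes $\TRI(M,n)$. No atom of $\mathcal H$ contains $W$, so
the support has size $O(n^{k-1})=O(Mn^2)$.

Otherwise, let $W=\{u_1,\ldots,u_k\}$ be a chordless cycle with $k\geq4$.
Every atom of $\mathcal H$ meets $W$ in at most two variables. Choose a
coding atom for each edge of the cycle. Those for $u_1u_2$, $u_2u_3$ and
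$u_3u_4$ hold the three edge sets of a tripartite graph. The others impose
$u_4=\cdots=u_k=u_1$. This encodes $\TRI(1,n)$ with support of size
$O(n^2)$. In both cases, Lemma~\ref{lem:poly} applies.
\end{proof}

We turn to the product query. Here we will delete a tuple that is never
the only witness of a semijoin. We call the elements of a product
$A\times C$ \emph{cells}. For $E\subseteq A\times C$ and a $4$-ary relation
$\theta$, a cell $e$ is \emph{$(\theta,E)$-isolated} if there is a cell
$e'\neq e$ such that $e$ is the only member of $E$ with $\theta(e',e)$.

\begin{lemma}\label{lem:grid}
Let $\theta_1,\ldots,\theta_r$ be $4$-ary relations on $[n]$, with
$r\geq1$. Let $t=4r+1$, and assume $\log n\geq6rt^3$. There are disjoint
$t$-element sets $A,C\subseteq[n]-\{0\}$ such that, for all
$E_1,\ldots,E_r\subseteq A\times C$, some cell is
$(\theta_i,E_i)$-isolated for no $i$.
\end{lemma}

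\begin{proof}
Given a colouring of pairs, call a set \emph{min-homogeneous} if the colour
of each of its pairs depends only on the smaller element. With $h\geq2$
colours, every set of $h^t$ elements has a min-homogeneous subset of size
$t$. This is the classical greedy argument for Ramsey's theorem: take the
least element, keep the largest colour class among the rest, and repeat.

Fix a set $A_0$ of $4^{rt}$ nonzero values. For each other nonzero value
$c$, colour a pair $a<a'$ in $A_0$ by the $2r$ bits $\theta_i(a,c,a',c)$ and
$\theta_i(a',c,a,c)$. Each $c$ has a min-homogeneous $t$-subset of $A_0$,
and there are at most $4^{rt^2}$ such subsets. By the assumption on $n$,
one subset $A$ serves at least $4^{rt^3}$ values $c$. Colour a pair $c<c'$
of these values by the $2rt^2$ bits $\theta_i(a,c,a',c')$ and
$\theta_i(a,c',a',c)$, for $a,a'\in A$. Let $C$ be a min-homogeneous set of
size $t$.

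Fix $\theta=\theta_i$ and $E=E_i$. Think of $A$ as the rows and $C$ as the
columns, and suppose that $(a,c)$ isolates $(a',c')$. There are four cases.
\begin{itemize}
\item $c'>c$. The truth value of $\theta(a,c,a',c'')$ is the same for all
$c''>c$. So $(a',c')$ is the last member of $E$ in its row.
\item $c'<c$. On the columns before $c$, the cells $(a,c)$ and $(a,\max C)$
are related to the same cells. So $(a',c')$ is the unique leftmost member
of $E$ to which $(a,\max C)$ is related. It is determined by $a$.
\item $c'=c$ and $a'>a$. As in the first case, $(a',c)$ is the last member
of $E$ in its column.
\item $c'=c$ and $a'<a$. As in the second case, $(a',c)$ is the first
member of $E$ in column $c$ to which $(\max A,c)$ is related.
\end{itemize}
Each case accounts for at most $t$ cells. Over all $i$, at most $4rt<t^2$
cells are isolated.
\end{proof}

\begin{theorem}\label{thm:product}
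Let $Q$ be the product query, or a signed-acyclic query that is not
guarded. Every program that decides $Q$, of any depth, has length
$\Omega((\log n)^{1/4})$.
\end{theorem}

\begin{proof}
For disjoint sets $A,C$ of nonzero values, each with at least two
elements, we define a database $D$. For the product query, let
$R=A\times C$. In the other case, take a negated atom $N$ that lies in no
positive atom. The positive atoms form an acyclic hypergraph, so $N$ has
two variables $u,v$ that share no positive atom. Give $N$ and each
positive atom all tuples with a value from $A$ at $u$, a value from $C$ at
$v$, and $0$ at the other variables. Leave the other negated atoms empty.

Say that a tuple \emph{belongs} to the cell $(a,c)$ if it contains both $a$
and $c$. Let $D_e$ be $D$ without the tuples that belong to the cell $e$.
For every $e$, the query $Q$ has different values on $D$ and $D_e$.

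Every tuple in the tuple space of $D$ has the form $\tau(a,c)$, where
$\tau$ is one of a constant number of patterns over the symbols $a$, $c$
and $0$. Consider a program of length $s$. Take a semijoin or projection
line and two patterns $\tau,\tau'$ of the appropriate arities, where
$\tau'$ contains both $a$ and $c$. Let $\theta(e',e)$ hold if $\tau'(e)$
would be a witness for $\tau(e')$ in that line. That is, the two tuples
satisfy the semijoin condition, or $\tau'(e)$ projects to $\tau(e')$. This
gives $r=O(s)$ relations, defined independently of $A$ and $C$; add a dummy
relation if there are none.

Suppose that $s$ is at most a sufficiently small constant times
$(\log n)^{1/4}$. Choose $A$ and $C$ by Lemma~\ref{lem:grid}. With each
$\theta$, associate the set $E$ of cells $e$ such that, on $D$, the tuple
$\tau'(e)$ lies in the operand that supplies the witnesses. Fix a cell $e$
that is isolated for none of the pairs $(\theta,E)$.

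We claim that the value of each line on $D_e$ is its value on $D$, less the
tuples that belong to $e$. We use induction on the lines; only semijoins
and projections need an argument. Tuples that belong to $e$ are not in the
tuple space of $D_e$. Any other tuple in the tuple space of $D$ can be
written as $\tau(e')$ with $e'\neq e$. If it has a witness $\tau'(e)$ that
is deleted, then it has a second witness $\tau'(e'')$ with $e''\neq e$,
because $e$ is not isolated. This witness survives, and no new witnesses
appear. The claim follows. So the program gives the same answer on $D$ and
$D_e$, a contradiction.
\end{proof}

\section{Impact of bit comparisons}

In this section, we show that Theorem~\ref{thm:product} cannot be improved
beyond $\log n$, and we complete the classification. With order alone, the
game argument of~\cite{LTVb} forces depth $\Omega(n)$ for the query
$R\times S\subseteq T$. Access to bits changes this.

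For $v\in[n]$ and $0\leq\ell<w$, let $J_\ell(v)$ be the set of values whose
most significant bit differing from $v$ is bit $\ell$. This is a dyadic
interval of length $2^\ell$. Put $J_w(v)=[n]$. The product query holds if
and only if
\[
\bigcup_{\ell<w}\Bigl((R\semijoin_{y_2\in J_\ell(x_2)}R)-
(R\semijoin_{x_1=y_1\wedge y_2\in J_\ell(x_2)}R)\Bigr)=\emptyset.
\]
Indeed, a tuple $(a,c)$ in this union shows that row $a$ misses a column
that occurs in $R$. Conversely, if a nonempty row $a$ misses such a column
$c'$, take the tuple $(a,c)\in R$ for which $c$ shares the longest prefix
with $c'$. It lies in the term with $c'\in J_\ell(c)$. So the product query
has programs of length $O(\log n)$ and depth $2$.

To generalize this, we use the following result of
Brault-Baron~\cite{BB13}, in the form given by Zhao, Fan, Ouyang and
Koutris~\cite[Proposition~3.3]{ZFOK}. Every signed-acyclic query has a
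variable $y$ and a positive atom $U\ni y$ with two properties. All positive
atoms containing $y$ lie in $U$. The negated atoms that contain $y$ and do
not lie in $U$ form a chain $U\subseteq N_1\subseteq\cdots\subseteq N_k$.

We follow the variable elimination of~\cite{ZFOK}; the use of binary
encodings for such queries is due to~\cite{BB13}. What we add is an
implementation by semijoins in constant depth.

\begin{theorem}\label{thm:upper}
Every signed-acyclic query has programs of length $O(\log n)$ and constant
depth.
\end{theorem}

\begin{proof}
We eliminate the variables one at a time, each with $O(w)$ lines and
constant additional depth. Take $y,U,N_1,\ldots,N_k$ as above. Let
$\bar x_0$ be the variables of $U$ other than $y$, and let $\bar x_i$ be
those of $N_i$ other than $y$. Using semijoins and differences, filter the
relation of $U$ by all atoms that contain $y$ and lie in $U$. Call the
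result $P$. Given values for $\bar x_i$, put
\[
Y_i=\{v\mid P(\bar x_0,v)\wedge\neg N_1(\bar x_1,v)\wedge\cdots\wedge
\neg N_i(\bar x_i,v)\}.
\]

Write $E\semijoin_\ell E'$ for the following semijoin. The two tuples agree
on the variables of $E'$ other than $y$, and the $y$-value of the second
lies in $J_\ell$ of the $y$-value of the first. For $0\leq\ell\leq w$ and
$E=N_j$, define for $1\leq i\leq j$:
\begin{align*}
\Hit_0(E,\ell)&=E\semijoin_\ell P,\\
\Gap_i(E,\ell)&=\Hit_{i-1}(E,\ell)-(E\semijoin_\ell N_i),\\
\Hit_i(E,\ell)&=\Gap_i(E,\ell)\cup
\Bigl(E\semijoin_\ell\bigcup_{\ell'<\ell}\Gap_i(N_i,\ell')\Bigr).
\end{align*}
For $\ell=0$ the last term is omitted. The unions can be shared between
consecutive values of $\ell$, so this takes $O(w)$ lines and constant depth.

We claim that $\Hit_i(E,\ell)$ consists of the tuples of $E$ for which
$Y_i$ meets $J_\ell(y)$. This is clear for $i=0$. Let $i\geq1$. By
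induction, $\Gap_i(E,\ell)$ consists of the tuples for which $J_\ell(y)$
meets $Y_{i-1}$ and contains no $v'$ with $N_i(\bar x_i,v')$. For these
tuples, $J_\ell(y)$ meets $Y_i$. The last term is sound as well, because
$v'\in J_\ell(y)$ and $\ell'<\ell$ imply $J_{\ell'}(v')\subseteq J_\ell(y)$.

Conversely, let $v\in Y_i\cap J_\ell(y)$, and suppose that the tuple is not
in $\Gap_i(E,\ell)$. Then some $v'\in J_\ell(y)$ satisfies
$N_i(\bar x_i,v')$, and $v'\neq v$. Choose $v'$ sharing the longest prefix
with $v$. We have $v\in J_{\ell'}(v')$ for some $\ell'<\ell$. By the choice
of $v'$, this interval contains no $v''$ with $N_i(\bar x_i,v'')$. So
$(\bar x_i,v')\in\Gap_i(N_i,\ell')$, which proves the claim.

Now let
\[
P'=\pi_{\bar x_0}(P),\qquad
N_i'=\pi_{\bar x_i}(N_i)-\pi_{\bar x_i}(\Hit_i(N_i,w)).
\]
The set $Y_k$ is nonempty if and only if $P'(\bar x_0)$ holds and no
$N_i'(\bar x_i)$ holds. Indeed, if $Y_0$ is nonempty and $Y_k$ is empty, the
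first $i$ with $Y_i=\emptyset$ has $\bar x_i\in\pi_{\bar x_i}(N_i)$, and
hence $\bar x_i\in N_i'$. The other direction follows from
$Y_0\supseteq\cdots\supseteq Y_k$.

We may therefore replace the atoms containing $y$ by $P'$ and the negated
atoms $N_i'$. The hypergraphs of the new query arise by deleting a vertex
and dropping edges contained in $P'$. So the query is again safe and
signed-acyclic. If $P'$ has arity $0$, we set it aside. At the end, we
intersect the lines set aside.
\end{proof}

\begin{theorem}[Trichotomy]\label{thm:trichotomy}
Let $Q$ be a signed query, that is, a safe, self-join-free Boolean
conjunctive query with negation.
\begin{enumerate}
\item If $Q$ is signed-acyclic and guarded, it is expressible in SA$^=$.
\item If $Q$ is signed-acyclic and not guarded, it has programs of constant
depth and length $O(\log n)$. All its programs have length
$\Omega((\log n)^{1/4})$.
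\item If $Q$ is not signed-acyclic, it has programs of constant depth and
length $n^{O(1)}$. For each fixed $d$, its programs of depth at most $d$
have length $n^{\Omega(1/d^2)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case~1, remove each negated atom $N$ by replacing a positive atom $U$
that contains it with $U-(U\semijoin N)$. Then evaluate the remaining
acyclic query by semijoins along a join tree~\cite{Yan81}. Case~2 is
Theorems~\ref{thm:product} and~\ref{thm:upper}. In case~3, the lower bound
is Theorem~\ref{thm:cyclic}. For the upper bound, test each assignment to
the variables by selections, projections to arity $0$ and differences, and
take the union of the results.
\end{proof}

A fixed expression has constant length and depth, so we obtain:

\begin{corollary}
A signed query is expressible in SA with arbitrary built-in predicates on
the universes $[n]$ if and only if it is expressible in SA$^=$. Neither
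transitivity nor the product query is expressible with such predicates.
\end{corollary}

\end{document}
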